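\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\title{Dimension-Free Sampling of Non-Smooth Finite Sums\\ with Gaussians of Random Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study densities on $\R^d$ proportional to $\exp(-f(x)-\sum_{j\in[n]}g_j(A_jx))$, where $f$ is $\mu$-strongly convex. Each $g_j$ is an arbitrary convex $G_j$-Lipschitz function of $k_j$ orthonormal linear measurements, accessed through a subgradient oracle. We reduce sampling from such a density to sampling from Gaussians restricted by $f$ alone. The reduction is high-accuracy, starts cold, and has only polylogarithmic dependence on $n$ and $d$.
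\begin{itemize}
\item If $f$ is $L$-smooth, then $\tO(\kappa)$ passes over the summands suffice, where $\kappa=(L+\Lambda^2)/\mu$ and $\Lambda=\|\sum_jG_j\sqrt{k_j}A_j^\top A_j\|$. The measurements may be dense and may overlap arbitrarily.
\item For quadratic $f$, the total running time is $\tO(\kappa)$ times the input size. For general smooth $f$, we use $\kappa(nd\kappa/\eps)^{o(1)}$ gradients of $f$ to reach total variation distance $\eps$.
\item If the summands have Lipschitz gradients, a dimension-free number of passes suffices for every strongly convex $f$, including one that encodes hard constraints.
\end{itemize}
The algorithm replaces each summand, with no bias, by a Gaussian factor whose precision has infinite mean. Our main technical result is that these factors together reveal only a small fraction of relative entropy.
\end{abstract}

\section{Introduction}

Lee, Shen and Tian \cite{LST21} proposed a theory of sampling from \emph{structured} logconcave densities, modeled on composite and finite sum optimization. A guiding question of their work is whether a simple non-smooth term can be added to a well-conditioned potential at no cost. Their measure of simplicity is access to a restricted Gaussian oracle (RGO), which samples from the non-smooth factor multiplied by an isotropic Gaussian. With this oracle they matched the $\tO(\kappa d)$ bound then known for smooth potentials.

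Two gaps remain. First, the smooth problem now takes only $d^{o(1)}$ queries at constant condition number \cite{Ope26}, whereas the composite bound is $\tO(\kappa\sqrt d)$ \cite{LC26}. Second, many non-smooth terms have no simple RGO. Hinge and quantile losses, generalized Lasso penalties and overlapping group norms are all sums of simple functions, but RGOs for the summands do not directly give one for the sum.

We close both gaps for sums of Lipschitz functions of low rank. There are two technical contributions.
\begin{enumerate}
\item We write $e^{-g}$, for any Lipschitz $g$, as an exact mixture of Gaussians. The mixture component responsible for a given point can be drawn using $O(1)$ first-order queries to $g$.
\item We show that the resulting alternating sampler contracts relative entropy at a dimension-free rate. Contraction of entropy, rather than variance, is what avoids the $\Omega(d)$ cold start bottleneck discussed in \cite[Section 1.4]{LST21}.
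\end{enumerate}

\subsection{Our results}

Throughout, the target is
\begin{equation}\label{eq:target}
\frac{d\pi}{dx}(x)\propto e^{-V(x)},\qquad V(x):=f(x)+\sum_{j\in[n]}g_j(A_jx).
\end{equation}

\begin{definition}[Overlap]
In \eqref{eq:target}, each $A_j\in\R^{k_j\times d}$ is a known matrix with orthonormal rows, and $g_j:\R^{k_j}\to\R$ is convex and $G_j$-Lipschitz with $G_j>0$. Writing $\Pi_j:=A_j^\top A_j$, the \emph{overlap} of the sum is
\[\Lambda:=\Big\|\sum_{j\in[n]}G_j\sqrt{k_j}\,\Pi_j\Big\|.\]
\end{definition}

\begin{definition}[Preconditioned RGO]
A \emph{preconditioned RGO} for $f$ takes a convex quadratic $q$ and returns a sample from the density proportional to $e^{-f-q}$.
\end{definition}

If $f$ is convex and $L$-smooth and $\nabla^2q\succeq LI$, a linear change of variables turns this oracle call into a smooth sampling problem of condition number at most $2$.

\paragraph{Non-smooth summands.} Our main result removes the finite sum from the sampling problem.

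\begin{theorem}\label{thm:main}
Let $f$ be $L$-smooth and $\mu$-strongly convex, with known minimizer $x_f$. Let $\eps\in(0,1)$ and $\kappa:=(L+\Lambda^2)/\mu$. Algorithm~\ref{alg:main} samples from $\pi$ to total variation distance $\eps$ in $O(\kappa\log^7\frac{2nd\kappa}{\eps})$ iterations. An iteration makes an expected $O(1)$ first-order queries to each $g_j$, and one call to a preconditioned RGO for $f$ with $\nabla^2q\succeq LI$.
\end{theorem}

Thus $\Lambda^2$ acts as a smoothness parameter for a function that is not differentiable. For $G$-Lipschitz losses applied to the unit rows of a matrix $A$, we have $\Lambda=G\|A\|^2$. This is $O(G)$ for a dense random design with $n=O(d)$, although the Lipschitz constant of the sum can then be of order $G\sqrt d$. If each summand reads $k$ coordinates and each coordinate is read by at most $D$ summands, then $\Lambda\le G\sqrt kD$.

\begin{corollary}\label{cor:quad}
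In the setting of Theorem~\ref{thm:main}, let $f(x)=\frac12|B(x-x_f)|^2$. Then $\pi$ can be sampled to total variation distance $\eps$ with, in expectation, $\tO(\kappa)$ queries to each summand and
\[\tO\Big(\kappa\Big(\nnz(B)+\sum_j\nnz(A_j)\Big)\Big)\]
arithmetic operations.
\end{corollary}

We never compute the mode of $\pi$, which may be harder than sampling. For the potential $\frac12|x|^2+\|Ax-\delta b\|_1$, the value of $\kappa$ does not depend on $\delta$. As $\delta\to0$, the mode divided by $\delta$ tends to a solution of the $\ell_1$ regression problem $\min_x\|Ax-b\|_1$.

\begin{corollary}\label{cor:smooth}
In the setting of Theorem~\ref{thm:main}, fix any $\nu>0$. Then $\pi$ can be sampled to total variation distance $\eps$ with an expected $\tO(\kappa)$ queries to each summand and at most $C_\nu\kappa(nd\kappa/\eps)^\nu$ queries to $\nabla f$, where $C_\nu$ depends only on $\nu$.
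\end{corollary}

The last factor cannot be made polylogarithmic, even when there are no summands \cite{ZW26}. So at constant $\kappa$ and $\eps$, and $n=\mathrm{poly}(d)$, the worst case needs fewer queries to each non-smooth term than to the smooth term.

\paragraph{Arbitrary regularizers.} The same method lets the non-smoothness sit in $f$ instead.

\begin{theorem}\label{thm:any}
Let $f:\R^d\to\R\cup\{\infty\}$ be any $\mu$-strongly convex function whose domain has nonempty interior. Suppose that each $\nabla g_j$ is also $L_j$-Lipschitz, and set
\[\Lambda_2:=\Big\|\sum_jk_j(L_j+G_j^2)\Pi_j\Big\|,\qquad\kappa:=1+\Lambda_2/\mu.\]
Then $\pi$ can be sampled to total variation distance $\eps$ in $O(\kappa\log^6\frac{2nd\kappa}{\eps})$ iterations. An iteration makes an expected $O(1)$ first-order queries to each $g_j$, and one call to a preconditioned RGO for $f$.
\end{theorem}

\subsection{Previous work}

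\paragraph{Composite densities.} The alternating sampler of \cite{LST21} was analyzed in relative entropy in \cite{CCSW22}. Given an RGO for the whole non-smooth part, \cite{LC26} uses $\tO(L\sqrt d/\mu)$ calls. For a non-smooth part with Lipschitz constant $G_{\rm all}$, the bound of \cite{FYC23} contains the term $G_{\rm all}^2/\mu$. In our setting this can be of order $\Lambda^2d/\mu$. A recent preprint \cite{TR26} treats linearly composed terms through smoothing, a bouncy particle sampler and a final rejection step. The subpolynomial bounds of \cite{Ope26,GYH26,ZW26} require a smooth potential.

\paragraph{Finite sums.} For smooth summands of any rank, the high-accuracy bounds of \cite{LST21,CCDR26} are polynomial in $d$. For $G$-Lipschitz summands, \cite{GLL22} uses $\tO(n^2G^2/\mu)$ value queries. On the dense design above, with $n=\Theta(d)$ and constant $G,L,\mu$, that bound is $\tO(d^2)$ and ours is $\tO(d)$.

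\paragraph{Gibbs samplers.} The closest results are those of Ascolani, Lavenant and Zanella \cite{ALZ24}. They prove dimension-free entropy contraction per sweep for coordinate Gibbs sampling, allowing a non-smooth term that is \emph{separable} across blocks. This is applied to probit regression in \cite{AZ25}. Gaussian mixture formulas for particular losses are classical \cite{AM74,PC08,PS11}, and \cite{LZ24,CQ25} prove polynomial mixing bounds for Lasso samplers of this type. The split Gibbs sampler \cite{VPD22} attaches a Gaussian of fixed scale to each summand, which biases the target.

\subsection{Technical overview}

A function with a kink is not a mixture of Gaussians of one width. It is such a mixture if the width $\sigma$ is random, with $\Pr[\sigma\le z]$ of order $Gz$. We draw one Gaussian factor for each summand, given the current point $x$, and then resample $x$ given these factors.

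The sampler mixes quickly if the factors carry little information about $x$. The usual way to bound this information is through the expected precision $\E\sum_j\sigma_j^{-2}\Pi_j$, which here is infinite. In addition, the widths depend on $x$. We proceed in three steps.

First, we simulate the factors from observations whose widths are \emph{independent} of $x$. Let $M$ be the total precision of these observations, and let $Q=M(I+M)^{-1}$. Informally, $Q$ projects onto the directions that are observed accurately.

Second, we show that $\|\E Q\|$ is small, so that no fixed direction is likely to be observed accurately. The proof is a self-bounding inequality for $\E M^{1/2}$. Using a fractional power to control a divergent mean is an idea from the theory of random operators \cite{AM93}.

Third, let $x+u(x)$ be the optimal transport map from $\pi$ to the law of the current iterate. The map $x+Qu(x)$ produces nearly the same observations, so it suffices to bound the entropy cost of this partial move. Comparison with a partial transport is also the strategy of \cite{ALZ24}, and the entropy formula we use goes back to \cite{Cor02}. The new difficulty is the cost of crossing kinks. We charge it to $u$ and $\nabla u$ through a trace inequality. All expectations in this step are under $\pi$, so no warmness is needed.

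\subsection{Limitations}

Theorem~\ref{thm:main} depends polynomially on $\Lambda$ and does not cover hard constraints. Theorem~\ref{thm:any} covers them, but its oracle is stronger than an isotropic RGO. Corollary~\ref{cor:smooth} bounds queries only. We do not settle whether $d^{o(1)}$ gradients suffice when an arbitrary smooth function is added to an arbitrary convex one. Powers of logarithms are not optimized.

\subsection{Roadmap}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:frame} gives the algorithm and proves Theorem~\ref{thm:main}, assuming Proposition~\ref{prop:sdpi}. Section~\ref{sec:apps} derives the corollaries. Section~\ref{sec:sdpi} proves Proposition~\ref{prop:sdpi} from two structural lemmas, which are proved in Section~\ref{sec:struct}. Section~\ref{sec:any} proves Theorem~\ref{thm:any}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. A function $f\in C^2$ is $L$-smooth and $\mu$-strongly convex if $\mu I\preceq\nabla^2f\preceq LI$. A first-order query returns a value and a subgradient. Gradients of Lipschitz functions are understood almost everywhere, and
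\[D_h(x',x):=h(x')-h(x)-\ip{\nabla h(x)}{x'-x}.\]
The density of $\Nor(0,\sigma^2I)$ is $\gamma_\sigma$. For a Markov kernel $K$, the output law from the point $x$ is $K_x$, and the output law from the distribution $\rho$ is $\rho K$. Running times count real arithmetic operations and scalar random draws.

The letter $C$ denotes absolute constants, and $\tO$ hides powers of
\[\ell:=\Big\lceil C_0\log\frac{2nd\kappa}{\eps}\Big\rceil,\]
where $C_0$ is a sufficiently large absolute constant. The constants $C$ do not depend on $C_0$. The definition of $\Lambda$, its trace, and Cauchy--Schwarz give, respectively,
\begin{equation}\label{eq:basic}
G_j\sqrt{k_j}\le\Lambda,\qquad\sum_jG_jk_j^{3/2}\le\Lambda d,\qquad|\nabla V-\nabla f|\le\Lambda\sqrt d.
\end{equation}

\subsection{Technical facts}

\begin{fact}[{\cite{OV00}; \cite[proof of Theorem 3]{CCSW22}}]\label{fact:lsi}
If $\pi$ is $\mu$-strongly logconcave, then for every $\rho$ and $\eta>0$,
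\[\frac\mu2W_2^2(\rho,\pi)\le\KL(\rho\|\pi)\le\frac1{2\mu}\E_\rho\Big|\nabla\log\frac{d\rho}{d\pi}\Big|^2,\qquad
\KL(\rho*\gamma_{\sqrt\eta}\|\pi*\gamma_{\sqrt\eta})\le\frac{\KL(\rho\|\pi)}{1+\eta\mu}.\]
\end{fact}

\begin{fact}[\cite{CF19}]\label{fact:brenier}
Let $\pi$ and $\rho$ have positive, locally H\"older densities on $\R^d$. The Brenier map $x\mapsto x+u(x)$ pushing $\pi$ to $\rho$ is $C^1$, and $\nabla u$ is symmetric with $\nabla u\succ-I$.
\end{fact}

\begin{fact}[Integration by parts]\label{fact:ibp}
Let $\pi\propto e^{-V}$, and let $V$ and the vector field $\xi$ be locally Lipschitz. If $|\xi|(1+|\nabla V|)$ and $\dv\xi$ are $\pi$-integrable, then $\E_\pi\dv\xi=\E_\pi\ip{\xi}{\nabla V}$.
\end{fact}

\begin{fact}[{\cite[Chapter V]{Bha97}}]\label{fact:op}
The maps $X\mapsto X^{1/2}$ and $X\mapsto X(I+X)^{-1}$ preserve the Loewner order on positive semidefinite matrices. If $AA^\top=I$ and $H\succ0$, then $(AH^{-1}A^\top)^{-1/2}\preceq AH^{1/2}A^\top$.
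\end{fact}

\section{Random-scale reduction framework}\label{sec:frame}

We begin with one summand $g:\R^k\to\R$ that is $G$-Lipschitz. Define
\[s:=\frac1{\ell G\sqrt k},\qquad p:=\tfrac12\delta_s+\tfrac12\mathrm{Unif}(0,s),\qquad c(\sigma):=(4s-2\sigma)\mathbf 1_{\sigma<s},\]
where $\delta_s$ is the point mass at $s$. Algorithm~\ref{alg:factor} is rejection sampling with an unbiased estimate of the acceptance ratio, a device also used in \cite{LST21,GLL22}.

\begin{algorithm}[ht]
\caption{$\texttt{DrawFactor}(g,t)$}\label{alg:factor}
\begin{algorithmic}[1]
\Loop
\State Draw $\sigma\sim p$ and $Z,Z'\sim\Nor(0,I_k)$ independently. Set $y\gets t+\sigma Z$ and $b\gets y+\sigma Z'$.
\State $\vartheta\gets e^{g(y)-g(b)}\big(1+c(\sigma)\ip{\nabla g(b)}{Z'}\big)$ and $\theta\gets e^{g(t)-g(y)}\vartheta$.
\State With probability $\theta/2$, clipped to $[0,1]$, \Return $(\sigma,y)$.
\EndLoop
\end{algorithmic}
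\end{algorithm}

\begin{lemma}[Gaussian mixture]\label{lem:mix}
Let $h(\sigma,y):=\E_{Z'}\vartheta$. Then $h\in[0.9,1.1]$, and for every $t\in\R^k$,
\begin{equation}\label{eq:K}
K_t(d\sigma,dy):=e^{g(t)-g(y)}h(\sigma,y)\,\gamma_\sigma(y-t)\,p(d\sigma)\,dy
\end{equation}
is a probability measure. Its $\sigma$-marginal has density in $[\frac12,\frac32]$ with respect to $p$. Each round of Algorithm~\ref{alg:factor} returns with probability at least $\frac13$, and the output is within total variation distance $e^{-\ell}$ of $K_t$.
\end{lemma}

\begin{proof}
Let $m(\sigma):=\E e^{g(t)-g(t+\sigma Z+\sigma Z')}$. Differentiating and using the symmetry of $Z$ and $Z'$ gives $\E[\theta\mid\sigma]=m(\sigma)-\frac12c(\sigma)m'(\sigma)$. Hence
\begin{equation}\label{eq:unbiased}
\E\theta=\frac{m(s)}2-\frac1{2s}\int_0^s\frac{d}{d\sigma}\big[(2s-\sigma)m(\sigma)\big]\,d\sigma=m(0)=1.
\end{equation}
Put $w(Z):=|Z|/(\ell\sqrt k)$. Since $|e^a(1+a')-1|\le e^{|a|+|a'|}-1$,
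\begin{equation}\label{eq:near}
G\sigma|Z|\le w(Z),\qquad|\vartheta-1|\le e^{5w(Z')}-1.
\end{equation}
The rest of the proof uses only \eqref{eq:unbiased} and \eqref{eq:near}.

Gaussian concentration gives $\E e^{\lambda w(Z)}\le e^{\lambda/\ell+\lambda^2/(2\ell^2)}$ for $\lambda\ge0$. For large $\ell$, this yields the bounds on $h$ and on the $\sigma$-marginal, as well as $\E\theta^2\le2$. So $K_t$ is a positive measure, and its mass is $\E\theta=1$.

Clipping is inactive when $w(Z),w(Z')\le\frac19$, which fails with probability at most $2e^{-3\ell}$. By Cauchy--Schwarz, the sub-probability law of the value returned in one round differs from $\frac12K_t$ by at most $e^{-3\ell/2}$ in $L^1$. Normalizing proves the last two claims.
\end{proof}

Let $s_j,p_j,K^{(j)}$ denote these objects for $g_j$. Let $K$ be the product kernel that sends $x$ to $\omega=(\sigma_j,y_j)_{j\in[n]}$, with independent $(\sigma_j,y_j)\sim K^{(j)}_{A_jx}$.

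\begin{algorithm}[ht]
\caption{$\texttt{RandomScaleSample}$}\label{alg:main}
\begin{algorithmic}[1]
\State $\eta\gets(L+\ell^6\Lambda^2)^{-1}$ and $T\gets\lceil4\ell/(\eta\mu)\rceil$. Draw $x\sim\Nor(x_f,\eta I)$.
\For{$T$ iterations}
\State Draw $y_0\sim\Nor(x,\eta I)$, and $(\sigma_j,y_j)\gets\texttt{DrawFactor}(g_j,A_jx)$ for each $j\in[n]$.
\State Draw $x\propto e^{-f-q}$, where $q(x):=\frac1{2\eta}|x-y_0|^2+\sum_j\frac1{2\sigma_j^2}|A_jx-y_j|^2$.
\EndFor
\State \Return $x$
\end{algorithmic}
\end{algorithm}

The \emph{ideal chain} is Algorithm~\ref{alg:main} with $\omega$ drawn exactly from $K_x$. The factor $e^{g(t)}$ in \eqref{eq:K} cancels the corresponding summand of $V$. Therefore, when $x\sim\pi$, Line 4 samples from the conditional law of $x$ given $(y_0,\omega)$. In particular, $\pi$ is stationary for the ideal chain. Its rate of convergence comes from the following statement.

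\begin{proposition}[Entropy contraction]\label{prop:sdpi}
Let $\pi$ have the form \eqref{eq:target}, with $I\preceq\nabla^2f\preceq2I$ and $\Lambda\le\ell^{-3}$. For every distribution $\rho$,
\[\KL(\rho K\|\pi K)\le\tfrac12\KL(\rho\|\pi)+de^{-\ell}.\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho$ and $\rho^+$ be consecutive laws of the ideal chain. Write $\rho^Y,\pi^Y$ for the laws of $y_0$ when $x\sim\rho$ and when $x\sim\pi$. Write $\rho_y,\pi_y$ for the corresponding laws of $x$ given $y_0=y$.

In the variable $x/\sqrt\eta$, the smooth part of the potential of $\pi_y$ has Hessian between $I$ and $2I$, and the overlap is $\sqrt\eta\Lambda\le\ell^{-3}$. The construction of $K$ commutes with rescaling, so Proposition~\ref{prop:sdpi} applies to $\pi_y$. Data processing and two uses of the chain rule give
\begin{align*}
\KL(\rho^+\|\pi)&\le\KL(\rho^Y\|\pi^Y)+\E_{y\sim\rho^Y}\KL(\rho_yK\|\pi_yK)\\
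&\le\tfrac12\KL(\rho^Y\|\pi^Y)+\tfrac12\KL(\rho\|\pi)+de^{-\ell}.
\end{align*}
By Fact~\ref{fact:lsi} and $\eta\mu\le1$, we conclude that
\begin{equation}\label{eq:rec}
\KL(\rho^+\|\pi)\le\Big(1-\frac{\eta\mu}4\Big)\KL(\rho\|\pi)+de^{-\ell}.
\end{equation}
By Fact~\ref{fact:lsi} and \eqref{eq:basic}, the initial divergence is at most $\frac3{2\mu}(L^2\eta d+\Lambda^2d+d/\eta)\le\frac{5d}{\eta\mu}$. After $T$ iterations it is at most $\frac{9d}{\eta\mu}e^{-\ell}\le9d\kappa\ell^6e^{-\ell}$. By Pinsker's inequality, the ideal chain ends within total variation distance $\eps/4$ of $\pi$.

Lemma~\ref{lem:mix} couples the algorithm to the ideal chain with failure probability at most $Tne^{-\ell}\le\eps/4$. It also gives the query bound. Finally, $T=O(\kappa\ell^7)$ and $\nabla^2q\succeq I/\eta\succeq L I$.
\end{proof}

\section{Runtimes for structured densities}\label{sec:apps}

Call an iteration \emph{good} if, just before Line 4, we have $\sigma_j\ge e^{-\ell}s_j$ for all $j$ and
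\[\Xi:=|x-x_f|^2/\eta+2q(x)\le e^\ell.\]

\begin{lemma}\label{lem:good}
With probability at least $1-\eps/4$, every iteration of the ideal chain is good.
\end{lemma}

\begin{proof}
The condition on the widths fails with probability at most $ne^{-\ell}$ per iteration. By \eqref{eq:K} and \eqref{eq:near}, $\E q(x)\le Cnd$.

Let $R^2=\E_\pi|x-x_f|^2$. Fact~\ref{fact:ibp} with $\xi=x-x_f$, together with \eqref{eq:basic}, gives $\mu R^2\le d+\Lambda\sqrt dR$. So $R^2\le3\kappa d/\mu$. By \eqref{eq:rec}, every iterate has divergence at most $9d/(\eta\mu)$ from $\pi$. Fact~\ref{fact:lsi} then gives $\E\Xi\le Cnd\kappa^2\ell^{12}$. Markov's inequality and a union bound finish the proof.
\end{proof}

Both implementations below abort at the first iteration that is not good. By Lemma~\ref{lem:good} and the coupling above, it suffices to perform Line 4 to total variation distance $\eps/(4T)$ in good iterations.

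\subsection{Quadratic $f$: proof of Corollary~\ref{cor:quad}}

We use accelerated coordinate descent with non-uniform sampling \cite{AQRY16}, with the implicit updates of \cite{LS13}.

\begin{fact}\label{fact:acd}
Let the matrix $E$ have rows $E_i$, and put $\beta_i=1+\eta|E_i|^2$. For the objective $\frac12|\alpha|^2+\frac\eta2|E^\top\alpha|^2-\ip{\alpha}{r}$, the expected optimality gap can be reduced by a factor $\delta$ in $O(\sum_i\sqrt{\beta_i}\log\frac1\delta)$ steps. A step selects $i$ with probability proportional to $\sqrt{\beta_i}$, and costs $O(1+\nnz(E_i))$ operations.
\end{fact}

\begin{proof}[Proof of Corollary~\ref{cor:quad}]
Let $E$ stack $B$ and the matrices $A_j/\sigma_j$, discarding zero rows. Let $v$ stack $Bx_f$ and the vectors $y_j/\sigma_j$ accordingly. Line 4 asks for the Gaussian with potential $\frac1{2\eta}|x-y_0|^2+\frac12|Ex-v|^2$. For independent standard Gaussians $Z,Z'$, set
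\[z=y_0+\sqrt\eta Z,\qquad r=Ez-v-Z'.\]
A direct calculation of the mean and covariance shows that
\[x^+=(I/\eta+E^\top E)^{-1}\big(z/\eta+E^\top(v+Z')\big)=z-\eta E^\top\alpha^*\]
is an exact sample, where $\alpha^*$ minimizes the objective in Fact~\ref{fact:acd}.

We have $\sqrt\eta/s_j\le\ell^{-2}$ by \eqref{eq:basic}. So in a good iteration, $1+\eta\|E\|^2\le e^{3\ell}$ and $\E|r|^2\le e^{C\ell}$. The gap at $\alpha=0$ is at most $|r|^2/2$. A point $\alpha$ with gap $\zeta$ yields $\hat x=z-\eta E^\top\alpha$ with $|\hat x-x^+|^2\le2\eta\zeta$. Hence $O(\ell\sum_i\sqrt{\beta_i})$ steps give $\E|\hat x-x^+|\le\sqrt\eta e^{-4\ell}$.

We output $\hat x+\tau Z''$, where $\tau=\sqrt\eta e^{-3\ell}$ and $Z''$ is a fresh standard Gaussian. This is within total variation distance $e^{-\ell}$ of $x^++\tau Z''$. The law of $x^++\tau Z''$ has divergence at most $\frac12\tau^2\tr(I/\eta+E^\top E)\le de^{-3\ell}$ from the law of $x^+$. The total error is at most $2e^{-\ell}\le\eps/(4T)$.

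The expected cost is $O(\ell\sum_i\sqrt{\beta_i}\nnz(E_i))$. Rows of $B$ have $\beta_i\le2$, and rows of $A_j/\sigma_j$ have $\sqrt{\beta_i}\le1+\sqrt\eta/\sigma_j$. Each round of Algorithm~\ref{alg:factor} returns with probability at least $\frac13$, so the law of $\sigma_j$ is at most $3p_j$. Thus
\[\E\Big[\frac{\sqrt\eta}{\sigma_j}\,\mathbf 1_{\sigma_j\ge e^{-\ell}s_j}\Big]\le\frac{3\sqrt\eta}{s_j}\cdot\frac{1+\ell}2\le1.\]
An iteration therefore costs $O(\ell(\nnz(B)+\sum_j\nnz(A_j)))$ in expectation.
\end{proof}

\subsection{Smooth $f$: proof of Corollary~\ref{cor:smooth}}

The following is a special case of \cite[Theorem 1]{GYH26}, which builds on \cite{Ope26}.

\begin{fact}\label{fact:smooth}
Let $U\in C^2(\R^d)$ satisfy $I\preceq\nabla^2U\preceq2I$. For every fixed $\nu>0$, every $z_0\in\R^d$ and every $\delta\in(0,\frac14)$, the density proportional to $e^{-U}$ can be sampled to total variation distance $\delta$ with at most $C_\nu(d+\delta^{-1}+|\nabla U(z_0)|^2)^\nu$ gradient queries.
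\end{fact}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Let $H=\nabla^2q\succeq I/\eta$ and $U(z)=(f+q)(H^{-1/2}z)$. Then $I\preceq\nabla^2U\preceq2I$, and a gradient of $U$ costs one gradient of $f$. Take $z_0=H^{1/2}x$, where $x$ is the current iterate. In a good iteration,
\[|\nabla U(z_0)|\le\sqrt\eta L|x-x_f|+\sqrt{2q(x)}\le2e^{\ell/2}.\]
Apply Fact~\ref{fact:smooth} with $\delta=\eps/(4T)$. Since $e^\ell$ and $T$ are bounded by a fixed polynomial in $nd\kappa/\eps$, the claim follows after rescaling $\nu$.
\end{proof}

\section{Entropy contraction}\label{sec:sdpi}

In this section we assume the hypotheses of Proposition~\ref{prop:sdpi}.

\subsection{Reduction to widths independent of $x$}

Draw independent widths $\sigma_{j,i}\sim p_j$ for $j\in[n]$ and $i\in[\ell]$. Call this array $\boldsymbol\sigma$, and let
\begin{equation}\label{eq:M}
M:=\sum_{j,i}\sigma_{j,i}^{-2}\,\Pi_j.
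\end{equation}

\begin{lemma}\label{lem:obliv}
There are kernels $R^{\boldsymbol\sigma}$ such that $\KL(R^{\boldsymbol\sigma}_{x'}\|R^{\boldsymbol\sigma}_x)\le C(x'-x)^\top M(x'-x)$ for all $x,x'$, and
\[\KL(\rho K\|\pi K)\le2\,\E_{\boldsymbol\sigma}\KL(\rho R^{\boldsymbol\sigma}\|\pi R^{\boldsymbol\sigma})\qquad\text{for all distributions }\rho,\pi.\]
\end{lemma}

\begin{proof}
Fix a summand $g$ and a width $\sigma\le s$. A \emph{trial} at $t$ outputs $y$ with sub-probability density
\[v_t(y)=\tfrac12e^{g(t)-g(y)}h(\sigma,y)\gamma_\sigma(y-t),\]
and otherwise outputs a failure symbol. By \eqref{eq:near}, its success probability $a_t=\int v_t$ lies in $[\frac14,\frac34]$.

We claim that the divergence of a trial at $t'$ from a trial at $t$ is at most $Cr^2$, where $r=|t'-t|/\sigma$. Write $y=t'+\sigma Z$, and let $Z_1$ be the component of $Z$ along $t'-t$. Since $G\sigma\le1$, the log-ratio $\zeta=\log(v_{t'}/v_t)$ satisfies
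\[|\zeta|\le r(1+|Z_1|)+r^2/2.\]
By \eqref{eq:near} and Cauchy--Schwarz, $\int Fv_{t'}\le C(\E F^2)^{1/2}$ for any $F\ge0$, where the expectation is over a standard Gaussian $Z$. If $r\ge1$, the divergence is therefore at most $\int|\zeta|v_{t'}+\log3\le Cr^2$. If $r\le1$, we write the divergence as
\[\int(e^{-\zeta}-1+\zeta)\,v_{t'}+\Big[(1-a_{t'})\log\frac{1-a_{t'}}{1-a_t}+a_{t'}-a_t\Big].\]
The integral is at most $\int\zeta^2e^{|\zeta|}v_{t'}\le Cr^2$. The bracket is at most $4(a_t-a_{t'})^2$, and $|a_t-a_{t'}|\le\int|\zeta|e^{|\zeta|}v_{t'}\le Cr$. This proves the claim.

Let $R^{\boldsymbol\sigma}_x$ run an independent trial at $A_jx$ with width $\sigma_{j,i}$, for every pair $(j,i)$. Divergences of independent trials add, which gives the first bound.

When averaged over $\sigma\sim p$, a trial succeeds with probability exactly $\frac12$ for every $t$. Given success, $(\sigma,y)$ has law $K_t$. Keep the first successful trial of each summand, and output a failure symbol if some summand has none. The result has law $\alpha K_x+(1-\alpha)\delta_{\rm fail}$, where $\alpha=(1-2^{-\ell})^n\ge\frac12$ does not depend on $x$. Data processing gives $\alpha\KL(\rho K\|\pi K)\le\E_{\boldsymbol\sigma}\KL(\rho R^{\boldsymbol\sigma}\|\pi R^{\boldsymbol\sigma})$.
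\end{proof}

\subsection{Two structural bounds}

The next two lemmas are proved in Section~\ref{sec:struct}.

\begin{lemma}[Heavy-tailed precisions]\label{lem:matrix}
Let $P_i$ be finitely many nonzero orthogonal projections on $\R^d$. Let $\sigma_i>0$ be independent, with $\Pr[\sigma_i\le z]\le\lambda_iz$ for all $z>0$. Suppose that $\Gamma:=\|\sum_i\lambda_iP_i\|$ satisfies $\Gamma\log(ed)\le\frac1{20}$. Then $M=\sum_i\sigma_i^{-2}P_i$ satisfies
\[\E\big[M(I+M)^{-1}\big]\preceq130\,\Gamma I.\]
\end{lemma}

\begin{lemma}[Trace inequality]\label{lem:trace}
Let $I\preceq\nabla^2f\preceq2I$ and $\Lambda\le\frac1{10}$. Let $\xi$ be a $C^1$ vector field with $\xi\in L^2(\pi)$ and $\nabla\xi\in L^1(\pi)$. For any measurable splitting $\nabla\xi=B_1+B_2$,
\[\sum_j\E_\pi D_{g_j}(A_jx+A_j\xi,A_jx)\le C\Lambda\,\E_\pi\big[\ell|\xi|^2+\|B_1\|_F^2+\|B_2\|_*\big]+C\Lambda de^{-\ell}.\]
\end{lemma}

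\subsection{Combining the pieces: proof of Proposition~\ref{prop:sdpi}}

Let $\mathcal E:=\KL(\rho\|\pi)$, which we may assume is finite. We may also assume that $d\rho/d\pi$ is smooth and lies between two positive constants. Indeed, $\rho$ is a total variation limit of such laws whose divergences converge to $\mathcal E$, and the left side of the proposition is lower semicontinuous. Let $x+u(x)$ be the Brenier map of Fact~\ref{fact:brenier}.

\paragraph{The cost of a partial move.} We have $u\in L^2(\pi)$. Apply Fact~\ref{fact:ibp} to $\chi u$, for smooth cutoffs $\chi\uparrow1$ with $|\nabla\chi|\le1$. This shows that the nonnegative function $\tr(I+\nabla u)$ is integrable, so $\nabla u\in L^1(\pi)$.

Fix a matrix $0\preceq Q\preceq I$, and let $\pi_Q$ be the law of $x+Qu(x)$ for $x\sim\pi$. For any symmetric $B\succ-I$,
\[\det(I+QB)=\det(I+Q^{1/2}BQ^{1/2})>0.\]
Taking $B$ to be the average of $\nabla u$ over a segment shows that $x\mapsto x+Qu(x)$ is injective. Its Jacobian determinant is positive for the same reason. Let $\Theta(b):=b-\log(1+b)$. A change of variables and Fact~\ref{fact:ibp} give
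\begin{align}
\KL(\pi_Q\|\pi)&=\E_\pi\big[V(x+Qu)-V(x)-\log\det(I+Q\nabla u)\big]\notag\\
&=\E_\pi\big[D_V(x+Qu,x)+\tr\Theta(Q^{1/2}\nabla u\,Q^{1/2})\big].\label{eq:cost}
\end{align}
The case $Q=I$ and strong convexity imply
\begin{equation}\label{eq:budget}
\E_\pi\big[\tfrac12|u|^2+\tr\Theta(\nabla u)\big]\le\mathcal E.
\end{equation}

The function $\Theta$ is convex with $\Theta(0)=0$. So Jensen's inequality gives $\Theta(v^\top Bv)\le v^\top\Theta(B)v$ whenever $|v|\le1$. Take $v=Q^{1/2}e$ and sum over an orthonormal eigenbasis $\{e\}$ of $Q^{1/2}BQ^{1/2}$. We obtain
\begin{equation}\label{eq:jensen}
\tr\Theta(Q^{1/2}\nabla u\,Q^{1/2})\le\tr\big(Q\,\Theta(\nabla u)\big).
\end{equation}

Next, split $\nabla u=N_1+N_2$ spectrally, where $N_2$ contains the eigenvalues larger than $1$. Since $\min(b^2,|b|)\le4\Theta(b)$ for $b>-1$,
\[\|QN_1\|_F^2+\|QN_2\|_*\le4\tr\Theta(\nabla u).\]
Apply Lemma~\ref{lem:trace} with $\xi=Qu$, and bound its right side using \eqref{eq:budget}. For the smooth part, $D_f(x+Qu,x)\le|Qu|^2\le u^\top Qu$. Substituting these bounds and \eqref{eq:jensen} into \eqref{eq:cost},
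\begin{equation}\label{eq:partial}
\KL(\pi_Q\|\pi)\le\E_\pi\big[u^\top Qu+\tr(Q\,\Theta(\nabla u))\big]+C\Lambda\ell\mathcal E+C\Lambda de^{-\ell}.
\end{equation}

\paragraph{Choosing the move.} Fix $\boldsymbol\sigma$, and set $Q=M(I+M)^{-1}$ with $M$ as in \eqref{eq:M}. Draw $x\sim\pi$, and put $x'=x+u(x)$ and $x''=x+Qu(x)$. Draw an observation $o\sim R^{\boldsymbol\sigma}_{x'}$, so that $o\sim\rho R^{\boldsymbol\sigma}$.

We compare the law of $(x'',o)$ with the joint law $\pi(dx'')R^{\boldsymbol\sigma}_{x''}(do)$. Since $x''$ determines $x$, data processing, the chain rule and Lemma~\ref{lem:obliv} give
\[\KL(\rho R^{\boldsymbol\sigma}\|\pi R^{\boldsymbol\sigma})\le\KL(\pi_Q\|\pi)+C\,\E_\pi\big[u^\top(I-Q)M(I-Q)u\big].\]
Here $(I-Q)M(I-Q)=M(I+M)^{-2}\preceq Q$. After we substitute \eqref{eq:partial}, the resulting bound is affine in $Q$, and $u$ does not depend on $\boldsymbol\sigma$.

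Finally, $\Pr[\sigma_{j,i}\le z]\le z/s_j$. So Lemma~\ref{lem:matrix} applies with $\Gamma=\ell^2\Lambda\le1/\ell$, and gives $\E Q\preceq(130/\ell)I$. Averaging over $\boldsymbol\sigma$, and using \eqref{eq:budget} and Lemma~\ref{lem:obliv},
\[\KL(\rho K\|\pi K)\le\frac C\ell\,\mathcal E+\frac C{\ell^3}\,de^{-\ell}.\]
This proves the proposition when $C_0$ is large. \qed

\section{Structural results}\label{sec:struct}

\subsection{Heavy-tailed precisions: proof of Lemma~\ref{lem:matrix}}

In this subsection only, $\pi$ is the numerical constant.

\paragraph{Truncation.} By Fact~\ref{fact:op} and stochastic domination, we may take $\sigma_i$ uniform on $(0,1/\lambda_i)$. Let
\[\tau=1/d,\qquad W_i=(\sigma_i^2+\tau^2)^{-1},\qquad N=\sum_iW_iP_i.\]
Some $\sigma_i$ is below $\tau$ with probability at most $\tau\sum_i\lambda_i\le\Gamma$. Otherwise $M\preceq2N$. Hence
\begin{equation}\label{eq:trunc}
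\E[M(I+M)^{-1}]\preceq2\,\E X_1+\Gamma I,\qquad\text{where }X_v:=vN(vI+N)^{-1}.
\end{equation}
For $a\in[0,1]$, define
\[\phi_i(a):=\E\frac{W_i}{1+W_ia},\qquad\psi_i(a):=\E\frac{W_i}{(1+W_ia)^2}.\]
Let $b=\sqrt{a+\tau^2}$. Since $\lambda_i\le\Gamma\le\frac1{20}$, we have $2b\le1/\lambda_i$. Therefore
\begin{equation}\label{eq:phipsi}
\phi_i(a)\le\int_0^\infty\frac{\lambda_i\,d\sigma}{\sigma^2+b^2}=\frac{\pi\lambda_i}{2b},\qquad
\psi_i(a)\ge\int_b^{2b}\frac{\lambda_i\sigma^2\,d\sigma}{(\sigma^2+b^2)^2}\ge\frac{4\lambda_i}{25b}\ge\frac{\phi_i(a)}{10}.
\end{equation}
The case $a=0$ gives $\|\E N\|\le\pi\Gamma d/2$. In particular, $\zeta:=\|\E N^{1/2}\|$ is finite.

\paragraph{Bounding $X_v$ by $\zeta$.} Fix $v\ge1$ and a unit vector $e$. Write $P_i=U_i^\top U_i$, where $U_i$ has orthonormal rows. Set
\[H=vI+N,\quad H_i=H-W_iP_i,\quad S_i=U_iH_i^{-1}U_i^\top,\quad z=vH^{-1}e,\quad z_i=vH_i^{-1}e.\]
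Then $0\prec S_i\preceq I$, and $(S_i,z_i)$ is independent of $W_i$. The identity $z=z_i-W_iH_i^{-1}P_iz$ gives $U_iz=(I+W_iS_i)^{-1}U_iz_i$. Let $J=\E[e^\top X_ve]$. We have $e^\top X_ve=e^\top Nz\ge z^\top Nz$. Integrating over $W_i$ in the $i$th term of each expression,
\[J=\sum_i\E\ip{U_ie}{\phi_i(S_i)U_iz_i},\qquad J\ge\sum_i\E\ip{U_iz_i}{\psi_i(S_i)U_iz_i}.\]
Cauchy--Schwarz and $\phi_i\le10\psi_i$ give $J^2\le10J\sum_i\E\ip{U_ie}{\phi_i(S_i)U_ie}$. By \eqref{eq:phipsi} and Fact~\ref{fact:op},
\[\phi_i(S_i)\preceq\frac{\pi\lambda_i}2S_i^{-1/2}\preceq\frac{\pi\lambda_i}2U_iH^{1/2}U_i^\top\preceq\frac{\pi\lambda_i}2U_i(\sqrt vI+N^{1/2})U_i^\top.\]
It follows that
\begin{equation}\label{eq:Xv}
\|\E X_v\|\le5\pi\Gamma(\sqrt v+\zeta)\qquad\text{for all }v\ge1.
\end{equation}

\paragraph{Bounding $\zeta$ by $X_v$.} We have $N^{1/2}=\frac1\pi\int_0^\infty X_v\,v^{-3/2}dv$. Use $X_v\preceq vI$ on $(0,1)$, the bound \eqref{eq:Xv} on $[1,d^2]$, and $X_v\preceq N$ on $(d^2,\infty)$. This gives
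\[\zeta\le\frac2\pi+10\Gamma\log d+10\Gamma\zeta+\Gamma\le\frac2\pi+\frac12+\frac\zeta2.\]
So $\zeta\le3$, and $\|\E X_1\|\le20\pi\Gamma$ by \eqref{eq:Xv}. The lemma follows from \eqref{eq:trunc}. \qed

\subsection{Trace inequality: proof of Lemma~\ref{lem:trace}}

A directional derivative of the finite sum can be as large as $\Lambda\sqrt d$. We first show that, under $\pi$, each directional derivative of $V$ has dimension-free tails.

\begin{lemma}\label{lem:score}
Let $I\preceq\nabla^2f\preceq2I$ and $\Lambda\le\frac1{10}$. Then $\E_\pi e^{\ip{a}{\nabla V}}\le e^{3/2}$ for every unit vector $a$.
\end{lemma}

\begin{proof}
Convolving $g_j$ with a narrow Gaussian preserves convexity and the Lipschitz constant, and makes the Hessian bounded. By Fatou's lemma, it suffices to treat this case. Then $\nabla V$ grows at most linearly, and all integrals below converge.

Fix $\lambda\in[0,1]$, and let
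\[\Phi=e^{\lambda\ip{a}{\nabla V}},\qquad m=\E_\pi\Phi,\qquad\beta=\|\E_\pi[\Phi\nabla^2V]\|.\]
Fix a summand and drop its index. Since $\nabla^2V\succeq0$, we have $|A\nabla^2Va|^2\le(a^\top\nabla^2Va)\tr(A\nabla^2VA^\top)$. Cauchy--Schwarz then gives $\E_\pi[\Phi|A\nabla^2Va|]\le\sqrt k\beta$. For a bounded Lipschitz map $\chi:\R^d\to\R^k$, Fact~\ref{fact:ibp} gives
\begin{equation}\label{eq:chi}
\E_\pi[\Phi\dv(A^\top\chi)]=\E_\pi\big[\Phi\ip{\chi}{A\nabla V-\lambda A\nabla^2Va}\big].
\end{equation}

First take $\chi=v/\sqrt{k+|v|^2}$, where $v=A\nabla V$. Then $|\chi|\le1$ and $\ip\chi v\ge|v|-\sqrt k$. The Jacobian of $\chi$ with respect to $v$ lies between $0$ and $I/\sqrt k$, so the left side of \eqref{eq:chi} is at most $\sqrt k\beta$. Thus
\[\E_\pi[\Phi|A\nabla V|]\le\sqrt k(m+2\beta).\]
Next take $\chi=\nabla g(Ax)$. This gives $\E_\pi[\Phi\,\Delta g(Ax)]\le G\sqrt k(m+3\beta)$.

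By convexity, $\nabla^2V\preceq2I+\sum_j\Delta g_j(A_jx)\Pi_j$. Therefore $\beta\le2m+\Lambda(m+3\beta)$, which implies $\beta\le3m$. One more integration by parts shows that
\[\frac{dm}{d\lambda}=\lambda\,\E_\pi[\Phi\,a^\top\nabla^2Va]\le3\lambda m.\]
Integrating over $\lambda\in[0,1]$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Fix a summand and drop its index. Let $t=Ax$, $r=|A\xi|$ and $\bar r=\min(r,1)$. Write $g_\sigma=g*\gamma_\sigma$.

\emph{A pointwise bound.} If $r>1$, then $D_g(t+A\xi,t)\le2Gr^2$. Suppose $r\le1$. The function $\tilde g(v)=D_g(t+v,t)$ is convex and nonnegative, and vanishes at $0$. Let $Z_1$ be the component along $A\xi$ of a standard Gaussian $Z$. Jensen's inequality, applied conditionally on $Z_1$, gives
\[g_r(t)-g(t)=\E\tilde g(rZ)\ge\E\tilde g(Z_1A\xi)\ge\Pr[Z_1\ge1]\,\tilde g(A\xi)\ge\tfrac17\tilde g(A\xi).\]
In both cases,
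\begin{equation}\label{eq:point}
D_g(t+A\xi,t)\le2Gr^2+7\big(g_{\bar r}(t)-g(t)\big).
\end{equation}

\emph{Integration by parts.} For $z\in[0,1]$, let $\Psi(t,z)=\int_0^z\sigma\nabla g_\sigma(t)\,d\sigma$. Since $\|\nabla^2g_\sigma\|\le G/\sigma$, this map is $C^1$. By the heat equation $\partial_\sigma g_\sigma=\sigma\Delta g_\sigma$, it satisfies
\[\dv_t\Psi=g_z-g,\qquad|\Psi|\le Gz^2/2,\qquad|\partial_z\Psi|\le Gz.\]
Apply Fact~\ref{fact:ibp} to the field $A^\top\Psi(Ax,\bar r(x))$. Its divergence is $g_{\bar r}(t)-g(t)+\ip{\partial_z\Psi}{A\nabla\bar r}$, and $|A\nabla\bar r|\le\|A\nabla\xi A^\top\|$. Hence
\begin{align}
\E_\pi[g_{\bar r}(t)-g(t)]&\le G\,\E_\pi\big[\bar r^2|A\nabla V|+\bar r\|A\nabla\xi A^\top\|\big]\notag\\
&\le G\,\E_\pi\big[(\ell\sqrt k+1)r^2+(|A\nabla V|-\ell\sqrt k)_++\|AB_1\|_F^2+\|AB_2A^\top\|_*\big].\label{eq:ibp2}
\end{align}
Let $a_1,\dots,a_k$ be the rows of $A$. By Lemma~\ref{lem:score} and the inequality $z_+\le e^z$,
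\[\E_\pi(|A\nabla V|-\ell\sqrt k)_+\le\sqrt k\sum_i\E_\pi(|\ip{a_i}{\nabla V}|-\ell)_+\le9k^{3/2}e^{-\ell}.\]

\emph{Summation.} Since $\sum_jG_j\Pi_j\preceq\sum_jG_j\sqrt{k_j}\Pi_j\preceq\Lambda I$, we have
\[\sum_jG_j\sqrt{k_j}|A_j\xi|^2\le\Lambda|\xi|^2,\quad\sum_jG_j\|A_jB_1\|_F^2\le\Lambda\|B_1\|_F^2,\quad\sum_jG_j\|A_jB_2A_j^\top\|_*\le\Lambda\|B_2\|_*.\]
The last bound is Cauchy--Schwarz when $B_2$ has rank one, and follows in general from the singular value decomposition. Summing \eqref{eq:point} and \eqref{eq:ibp2} over $j$, and using \eqref{eq:basic} for the tail term, proves the lemma.
\end{proof}

\section{Arbitrary regularizers: proof of Theorem~\ref{thm:any}}\label{sec:any}

A smooth summand needs narrow factors much less often, so no regularity of $\pi$ is required. For a summand with an $L_g$-Lipschitz gradient, write $F=e^{-g}$, and run Algorithm~\ref{alg:factor} with
\[s=\frac1{\ell\sqrt{k(L_g+G^2)}},\qquad p=\tfrac12\delta_s+\frac\sigma{s^2}\mathbf 1_{0<\sigma<s}\,d\sigma,\qquad c(\sigma)=\frac{2s^2-\sigma^2}\sigma\mathbf 1_{\sigma<s},\]
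\[\vartheta=\frac{F(b)-c(\sigma)\ip{\nabla F(b)-\nabla F(y)}{Z'}}{F(y)}.\]
The term involving $\nabla F(y)$ has mean zero. So again $\E[\theta\mid\sigma]=m-\frac12cm'$, and
\[\E\theta=\frac{m(s)}2-\int_0^s\frac d{d\sigma}\Big[\Big(1-\frac{\sigma^2}{2s^2}\Big)m(\sigma)\Big]d\sigma=1.\]
Since $\|\nabla^2F\|\le(L_g+G^2)F$, we also have $|\vartheta-1|\le e^w(1+2w^2)-1\le e^{5w}-1$, where $w=w(Z')$. Thus \eqref{eq:unbiased} and \eqref{eq:near} hold. These were the only properties used in Lemmas~\ref{lem:mix} and~\ref{lem:obliv}, so both lemmas remain valid.

We next replace Proposition~\ref{prop:sdpi}. Suppose that $\pi$ is $1$-strongly logconcave and $\Lambda_2\le\ell^{-5}$. Let $\Omega$ be the event that $\sigma_{j,i}\ge e^{-\ell}s_j$ for all $j,i$. Then
\[\Pr[\Omega^c]\le n\ell e^{-2\ell},\qquad\E[M\mathbf 1_\Omega]\preceq\ell\sum_j\frac{\ell+1}{s_j^2}\Pi_j\preceq\frac2\ell I.\]
On $\Omega$, joint convexity of relative entropy and Lemma~\ref{lem:obliv} bound $\KL(\rho R^{\boldsymbol\sigma}\|\pi R^{\boldsymbol\sigma})$ by $C\,\E[(x'-x)^\top M(x'-x)]$, where $(x',x)$ is the $W_2$-optimal coupling of $\rho$ and $\pi$. On $\Omega^c$, we use data processing. By Fact~\ref{fact:lsi},
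\[\KL(\rho K\|\pi K)\le\frac C\ell W_2^2(\rho,\pi)+2n\ell e^{-2\ell}\KL(\rho\|\pi)\le\tfrac12\KL(\rho\|\pi).\]

For the original target, run Algorithm~\ref{alg:main} with $\eta=(\mu+\ell^5\Lambda_2)^{-1}$. Start from the density proportional to $e^{-f}$, which costs one oracle call. The finite sum is $\sqrt{n\Lambda_2}$-Lipschitz, so by Fact~\ref{fact:lsi} the initial divergence is at most $n\kappa$. The derivation of \eqref{eq:rec} and the coupling argument in Section~\ref{sec:frame} now apply unchanged, and $T=O(\kappa\ell^6)$. \qed

\end{document}
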